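# Oracle inequalities for the local Pareto index on average over the sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how often an estimator of the Pareto index at the sample maximum can stay within a constant factor of the oracle that balances the variance of the Hill estimator against the monotone envelope of its squared bias. The loss is a bounded squared relative error. Under a growth condition on the local index, and with no second order condition, we construct an adaptive Hill estimator whose risk ratio to the oracle is bounded in logarithmic mean over the sample size. The sample sizes at which the ratio exceeds $\lambda$ have upper logarithmic density at most $(2/e+o(1))/\lambda$ as $\lambda\to\infty$. No estimator improves the constant $2/e$, even when the local index is monotone. The same results hold for the index of regular variation when the local index has a positive finite limit.

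**Mathematics subject classification:** primary 62G32; secondary 62G05, 62C20.

**Keywords and phrases:** adaptive estimation, Hill estimator, fitted Pareto index, oracle inequality, lower bound, logarithmic density.

## 1 Introduction

We study the price of choosing from the data the number of order statistics used to fit the tail of a distribution function (d.f.) $F$. Let $X_{n,1}>\dots>X_{n,n}$ be an ordered sample from $F$. The estimator of Hill (1975) is

$$\widehat\alpha_k=\frac1k\sum_{i=1}^k\log\frac{X_{n,i}}{X_{n,k+1}}.$$

Grama and Spokoiny (2007) proposed to view it as an estimator of the local Pareto index $\alpha(X_{n,1})$, and selected $k$ by successive tests of homogeneity. They describe their result as a bound on the risk by a constant multiple of the best possible risk. Their formal statement, Corollary 6.6, holds on an event of prescribed probability, involves the critical value, and requires the selected $k$ to lie between a "good" value and twice that value.

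Under second order regular variation, the optimal $k$ can be estimated; see Hall and Welsh (1985) and Drees and Kaufmann (1998). Without such a condition, the known bounds contain a factor that grows with $n$. It is $\log n$ in Grama and Spokoiny (2008). It is a power of $\log\log n$ in the bounds in probability of Carpentier and Kim (2015) and Boucheron and Thomas (2015); see also Lederer, Sabourin and Taheri (2025). The two papers of 2015 show that this factor is necessary. For the pointwise quadratic risk in white noise, a logarithmic price was found by Lepski (1990); see also Brown and Low (1996). In these lower bounds the unfavourable model is allowed to change with $n$. They do not say at how many sample sizes a single d.f. can make the statistician pay.

Our aim is to answer this question. Let $r_n$ be the ratio of the risk to the oracle risk, both defined in Section 2. We give a rule without tuning parameters such that, uniformly under the growth condition (2.2),

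$$\frac1{\log N}\sum_{n=2}^N\frac{r_n}{n}\le C,\qquad N\ge2. \tag{1.1}$$

Thus a constant-factor oracle inequality does hold when every doubling of the sample size receives the same weight. We also determine how far it can be improved. The smallest upper logarithmic density of the set $\{n:r_n>\lambda\}$ that an estimator can guarantee is

$$\frac{2+o(1)}{e\lambda},\qquad\lambda\to\infty. \tag{1.2}$$

In particular, no constant factor can be guaranteed at almost all sample sizes. Moreover, (1.1) fails for every estimator, for some $F$, if $r_n$ is replaced by $r_n^p$ with $p>1$, or the logarithmic mean by the arithmetic mean. We know of no earlier result of the form (1.1) or (1.2).

The procedure uses the pairwise comparisons of Lepski (1990). Critical values adjusted to the variances of the competing estimators were studied by Spokoiny and Vial (2009) and Spokoiny and Willrich (2019). The additive form of ours is that of Dümbgen and Spokoiny (2001). The new ingredient is a covering argument which links different sample sizes. It charges each large value of $r_n$ to an interval of thresholds, and the charged intervals are almost disjoint. The lower bound iterates a two-point argument of the Lepski and Brown–Low type along one d.f.

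Section 2 states the problem and Section 3 describes the procedure. The results are in Section 4 and their proofs in Section 5.

## 2 The model and the problem

Let $X_1,\dots,X_n$, $n\ge2$, be i.i.d. with a d.f. $F$ supported on $(x_0,\infty)$, $x_0\ge0$, and having a positive density $f$ there. The local Pareto index and the fitted Pareto index are

$$\alpha(x)=\frac{1-F(x)}{xf(x)},\qquad \nu(x)=E\Big(\log\frac{X_1}{x}\,\Big|\,X_1>x\Big).$$

We label the threshold $x(t)=F^{-1}(1-e^{-t})$ by its *level* $t>0$ and put

$$A(t)=\log x(t),\qquad a(t)=\alpha(x(t)),\qquad v(t)=\nu(x(t)).$$

Then, with derivatives taken almost everywhere,

$$A'=a,\qquad v(t)=\int_0^\infty a(t+u)e^{-u}du,\qquad v'=v-a. \tag{2.1}$$

Denote by $\mathcal F(D)$ the class of d.f.'s such that

$$|\log a(t)-\log a(s)|\le D+|t-s|/8,\qquad s,t\ge1/2. \tag{2.2}$$

If $f$ is continuous and $a(t+u)/a(t)\to1$ as $t\to\infty$, uniformly in $u\in[0,1]$, then (2.2) holds with some $D$. This covers the case

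$$\lim_{x\to\infty}\alpha(x)=\beta\in(0,\infty), \tag{2.3}$$

whatever the speed of convergence. It also covers normal and exponential tails.

Errors are measured by the relative distance

$$d(x,y)=\frac{|x-y|}{\max(x,y)}=1-e^{-|\log(x/y)|},\qquad x,y>0.$$

This is a scale invariant metric bounded by $1$. It satisfies $d(x,y)\le|\log(x/y)|$ and $|x/y-1|=d(x,y)\max(1,x/y)$.

The estimator $\widehat\alpha_k$ is centred near $v(\log(n/k))$, and for Pareto data its relative variance is $1/k$. We consider two targets $\theta_n$, each with the monotone envelope $B_n(k)$ of the squared bias.

**Problem I.** The target is $\theta_n=\alpha(X_{n,1})$, and
$$B_n(k)=\sup\{E\,d^2(v(s),\theta_n):\ \log(n/k)\le s\le\log n\}.$$

**Problem II.** Only d.f.'s satisfying (2.3) are considered. The target is $\theta_n=\beta$, and
$$B_n(k)=\sup\{d^2(v(s),\beta):\ s\ge\log(n/k)\}.$$

All results below hold for each of the two problems. For a sequence $\widetilde\alpha=(\widetilde\alpha_n)$ of positive estimators, define the risk, the oracle risk and their ratio by

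$$R_n=E\,d^2(\widetilde\alpha_n,\theta_n),\qquad R_n^*=\min_{1\le k\le n/2}\Big\{\frac1k+B_n(k)\Big\},\qquad r_n=\frac{R_n}{R_n^*}.$$

Note that $2/n\le R_n^*\le2$. By Lemma 5.3 below, the best Hill estimator with non-random $k$ has risk at most $C(D)R_n^*$. The envelope prevents the oracle from profiting from an accidental zero of the bias.

For a set $S$ of integers $n\ge2$, let $\mu(S)=\sum_{n\in S}1/n$. The upper logarithmic density of the sample sizes at which the factor $\lambda$ is exceeded is

$$\overline\delta(\lambda)=\overline\delta(\lambda;\widetilde\alpha,F)=\limsup_{N\to\infty}\frac{\mu\{n\le N:r_n>\lambda\}}{\log N}.$$

The lower density $\underline\delta(\lambda)$ is the corresponding lower limit. The problem is to make $\overline\delta(\lambda)$ as small as possible for all $F$ at once.

## 3 Adaptive selection of the parameter $k$

Call $k$ *dyadic* if it is one of $1,2,4,\dots$ The selection proceeds as follows.

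INITIALIZATION Let $k$ be the largest dyadic number not exceeding $n/2$.

STEP 1 Accept $k$ if
$$\sqrt j\;d(\widehat\alpha_j,\widehat\alpha_k)\le\sqrt{2\log(k/j)}+7,\qquad j=1,\dots,k. \tag{3.1}$$

STEP 2 If $k$ is accepted, put $\widehat k=k$ and stop. Otherwise halve $k$ and return to Step 1.

The value $k=1$ is always accepted. The adaptive estimator is $\widehat\alpha=\widehat\alpha_{\widehat k}$.

Two features distinguish this rule from that of Grama and Spokoiny (2007). The critical value depends on the ratio $k/j$, and the rejection of a small $k$ does not exclude larger ones. The constant $7$ has not been optimized.

## 4 Theoretical results

### 4.1 Properties of the adaptive estimator

In this subsection $r_n$ refers to $\widehat\alpha$. The first result says that, above a constant, the graph of $n\mapsto r_n$ lies under a family of linear teeth. The *total* height of the teeth is only logarithmic.

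**Theorem 4.1.** *For any $D>0$ and $\varepsilon>0$ there is a constant $C$ with the following property. For every $F\in\mathcal F(D)$ and $N\ge2$ there is a finite, possibly empty, family of integers $n_i\le N$ and numbers $w_i>0$ such that*

$$\sum_i w_i\le(2+\varepsilon)\log(NR_N^*)$$

*and*

$$r_n\le\max\Big\{C,\ \max_{i:\,n_i\ge n}\frac{n}{n_i}\,w_i\Big\},\qquad 2\le n\le N.$$

**Corollary 4.2.** *For any $D>0$ and $\varepsilon>0$ there is a constant $C$ such that the following bounds hold for all $F\in\mathcal F(D)$ and $N\ge2$.*

*A. $\ r_N\le\max\{C,(2+\varepsilon)\log(NR_N^*)\}$.*

*B. $\ \sum_{n=2}^N r_n/n\le C\log N$.*

*C. For every $\lambda\ge C$,*
$$\mu\{n\le N:r_n>\lambda\}\le\frac{2+\varepsilon}{e\lambda}\log(NR_N^*).$$

Part A is a logarithmic bound of the familiar kind. Parts B and C show that it can be approached only rarely.

**Remark 4.3.** Let $F\in\mathcal F(D)$ and suppose that $d(a(t),\beta)\le Ke^{-\rho t}$ for $t\ge\log2$, where $\rho\ge0$. Balls for $d$ are intervals, so (2.1) gives the same bound for $v$. The level of $X_{n,1}$ is below $\log(n/k)$ with probability at most $e^{-k}$. Hence $B_n(k)\le4K^2(k/n)^{2\rho}+e^{-k}$, and

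$$R_n^*\le C(K,\rho)\,n^{-2\rho/(1+2\rho)}. \tag{4.1}$$

By part B, the logarithmic mean of $n^{2\rho/(1+2\rho)}R_n$ is bounded uniformly over these d.f.'s. In this mean, the rate of Hall and Welsh (1984) is attained without knowledge of $\rho$ and without any logarithmic or iterated logarithmic loss.

### 4.2 Lower bounds

For $\rho\ge0$, let $\mathcal H(\rho)$ be the class of d.f.'s on $(1,\infty)$ whose function $a$ is continuous and nondecreasing on $[0,\infty)$ and satisfies

$$1\le a(t)\le2,\qquad \beta-a(t)\le e^{-\rho t},\qquad\text{where }\beta=a(\infty).$$

Clearly $\mathcal H(\rho)\subset\mathcal F(\log2)$.

**Theorem 4.4.** *Let $\rho\ge0$ and let $\widetilde\alpha$ be any sequence of estimators.*

*A. For every $\varepsilon>0$ and $\lambda\ge\lambda_0(\varepsilon,\rho)$ there is an $F\in\mathcal H(\rho)$ such that*
$$\underline\delta(\lambda)\ge\frac{2-\varepsilon}{e(1+2\rho)\lambda}.$$

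*B. There is a single $F\in\mathcal H(\rho)$ such that*
$$\liminf_{\lambda\to\infty}\lambda\,\overline\delta(\lambda)\ge\frac2{e(1+2\rho)}\qquad\text{and}\qquad\sup_N\frac1N\sum_{n=2}^Nr_n=\infty.$$

The upper and lower bounds match.

**Corollary 4.5.** *A. For $\rho\ge0$ and $D\ge\log2$,*

$$\lim_{\lambda\to\infty}\lambda\,\inf_{\widetilde\alpha}\sup_{F\in\mathcal H(\rho)}\overline\delta(\lambda)=\frac2{e(1+2\rho)},\qquad
\lim_{\lambda\to\infty}\lambda\,\inf_{\widetilde\alpha}\sup_{F\in\mathcal F(D)}\overline\delta(\lambda)=\frac2e.$$

*The estimator $\widehat\alpha$ attains all these limits.*

*B. Let $\Psi\ge0$ be nondecreasing, with $\limsup_{x\to\infty}\Psi(x)/x=\infty$. For any $\rho\ge0$ and any sequence of estimators there is an $F\in\mathcal H(\rho)$ such that*
$$\limsup_{N\to\infty}\frac1{\log N}\sum_{n=2}^N\frac{\Psi(r_n)}n=\infty.$$

## 5 Proofs of the main results

Put $L=\log n$, $T_i=-\log(1-F(X_{n,i}))$ and $T_{n+1}=0$. By the Rényi representation, the r.v.'s $\xi_i=i(T_i-T_{i+1})$ are i.i.d. standard exponential. Write $\bar\xi_j=(\xi_1+\dots+\xi_j)/j$. Then

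$$\widehat\alpha_j=\frac1j\sum_{i\le j}\big(A(T_i)-A(T_{j+1})\big),\qquad\bar\xi_j=\frac1j\sum_{i\le j}(T_i-T_{j+1}). \tag{5.1}$$

We use the classical beta–gamma property: $\bar\xi_k$ and the ratios $\bar\xi_i/\bar\xi_{i+1}$, $i<k$, are mutually independent.

In Sections 5.1–5.3 we assume $F\in\mathcal F(D)$. The letter $C$ denotes constants depending only on $D$ in Section 5.1, and only on $D$ and $\varepsilon$ in Sections 5.2 and 5.3.

### 5.1 Auxiliary statements

**Lemma 5.1.** *For $u>0$, an integer $k$ and a real $m\in(0,k]$,*
$$P\big(d(\bar\xi_k,1)\ge u\big)\le2e^{-ku^2/2},\qquad P\Big(\max_{m\le j\le k}d(\bar\xi_j,\bar\xi_k)\ge u\Big)\le2e^{-mu^2/2}.$$

*Proof.* The Chernoff exponent of the standard exponential law at $y$ is $y-1-\log y\ge d^2(y,1)/2$. This gives the first bound.

The r.v. $V_j=\bar\xi_j/\bar\xi_k$ is the mean of the first $j$ of $k$ bounded exchangeable r.v.'s. Hence $(V_j)$ is a reversed martingale. Since $V_j$ is independent of $\bar\xi_k$, we have $V_j=E(\bar\xi_j\mid V_j)$. Jensen's inequality gives $Ee^{sV_j}\le Ee^{s\bar\xi_j}$ for all real $s$. By Doob's inequality, the Chernoff bounds for $\bar\xi_{\lceil m\rceil}$ therefore apply to the maximum and the minimum of $V_j$ over $m\le j\le k$. □

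The next lemma shows that false rejections cost only a constant factor.

**Lemma 5.2.** *For a dyadic $K$ there is a random dyadic $k^\circ\le K$ such that $k=k^\circ$ satisfies*
$$\sqrt j\;d(\bar\xi_j,\bar\xi_k)\le\sqrt{2\log(k/j)}+6,\qquad j\le k, \tag{5.2}$$
*and $E(1/k^\circ+U^2)\le C/K$, where $U=\max\{d(\bar\xi_k,1):k\text{ dyadic},\ k^\circ\le k\le K\}$.*

*Proof.* For a dyadic $k$ and $1\le q\le\log_2k$, let $E(k,q)$ be the event that (5.2) fails at some $j\in[k2^{-q},k2^{1-q})$. On this range the right hand side of (5.2) is at least $y_q=\sqrt{2(q-1)\log2}+6$. Split the range into $q$ intervals with endpoint ratio $2^{1/q}$. Lemma 5.1 and the inequality $2^{-1/q}\ge\max(1/2,1-1/q)$ give

$$P(E(k,q))\le2q\exp\big(-2^{-1/q}y_q^2/2\big)\le p_q:=8q\,2^{-q}e^{-9-3\sqrt{q-1}}.$$

Since $e^{3x}\ge x^8/7$ for $x\ge0$,

$$\sum_{q\ge1}(1+q)2^qp_q\le8e^{-9}\Big(2+\sum_{q\ge2}\frac{42}{(q-1)^2}\Big)<\frac12.$$

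Start at $k=K$. As long as (5.2) fails, replace $k$ by $k2^{-q}$, where $q$ is the smallest index for which $E(k,q)$ occurs. Let $k^\circ$ be the final value and $S=\log_2(K/k^\circ)$.

The event $E(k,q)$ depends only on the ratios $\bar\xi_i/\bar\xi_{i+1}$ with $k2^{-q}\le i<k$. By independence, a given sequence of steps $q_1,\dots,q_m$ has probability at most $\prod p_{q_i}$. As $1+\sum q_i\le\prod(1+q_i)$, we obtain

$$E\big[(1+S)2^S\big]\le\sum_{m\ge0}2^{-m}=2.$$

This bounds $E(1/k^\circ)$. For $k=K2^{-i}$, Lemma 5.1 gives $E(d^2(\bar\xi_k,1)-4i/k)_+\le4e^{-2i}/k$. Therefore

$$EU^2\le\frac4KE\big[S2^S\big]+\frac4K\sum_{i\ge0}(2/e^2)^i\le\frac CK.\qquad\square$$

**Lemma 5.3.** *For a real $\kappa\in[1,n/2]$ put*
$$\eta(\kappa)=\sqrt\kappa\;d\big(\widehat\alpha_{\lceil\kappa\rceil},v(\log(n/\kappa))\big).$$
*Then $E\eta^6(\kappa)\le C$.*

*Proof.* By (2.1) and (2.2), the functions $a/v$, $v/a$ and $|(\log v)'|$ are bounded by $C$ on $[1/2,\infty)$. We use the Marcinkiewicz–Zygmund inequality in the form $\|\sum Z_i\|_6^2\le C\sum\|Z_i\|_6^2$, valid for independent centred r.v.'s.

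Let $j=\lceil\kappa\rceil$, $s=\log(n/\kappa)\ge\log2$ and $T=T_{j+1}=\sum_{i=j+1}^n\xi_i/i$. Then $|ET-s|\le2/\kappa$, and so $\|T-s\|_6\le C\kappa^{-1/2}$. In particular $P(T<1/2)\le C\kappa^{-3}$. Since $d\le1$, this event contributes at most $C$ to $E\eta^6(\kappa)$.

On $\{T\ge1/2\}$ we have $d(v(T),v(s))\le C|T-s|$. Given $T$, the estimator $\widehat\alpha_j$ is distributed as the mean of $j$ independent copies of $A(T+\xi)-A(T)$, with $\xi$ standard exponential. This positive r.v. has mean $v(T)$ and is at most $Cv(T)e^{\xi/8}$. Since $Ee^{6\xi/8}<\infty$, it follows that $E(|\widehat\alpha_j/v(T)-1|^6\mid T)\le Cj^{-3}$. □

Put $h(s)=\max(1,e^{(s-L)/2})$. Given $C_0\ge1$, call a level $t\in[\log2,L]$ *good* for $n$ if

$$d(v(s),v(s'))\le\sqrt{C_0e^t/n}\;h(s'),\qquad t\le s\le s'. \tag{5.3}$$

The level $L$ is good and $v$ is continuous, so there is a smallest good level $\tau_n$. Put $\kappa_n=ne^{-\tau_n}\in[1,n/2]$. The right hand side of (5.3) decreases with $n$. Hence

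$$\tau_n\le\tau_{n'}\qquad\text{for }n\le n'. \tag{5.4}$$

**Lemma 5.4.** *The constant $C_0=C_0(D)$ can be chosen so that*
$$1/\kappa_n\le R_n^*,\qquad E\,d^2(v(\tau_n),\theta_n)\le CR_n^*.$$

*Proof.* Write $R=R_n^*$ and $b=v(L)$. By definition $E\,d^2(b,\theta_n)\le R$. So the second bound follows from the first and (5.3).

The first bound is trivial if $R\ge1$. Otherwise we show that $t=\log(nR)$ is good. The oracle value of $k$ is at least $1/R$ and satisfies $B_n(k)\le R$. Thus $d(v(s),b)\le2\sqrt R$ for $t\le s\le L$, and in Problem II for all $s\ge t$.

It remains to treat $s>L$ in Problem I. The density of $T_1$ at $u\ge L$ is at least $e^{L-u-1}$, so

$$I(s):=\int_0^\infty d^2(a(s+u),b)\,e^{-u}du\le eR\,h^2(s).$$

If $a(s)\le2e^{D+1}b$, then $\max(1,a(s+u)/b)\le Ce^{u/8}$. The Cauchy–Schwarz inequality gives

$$d(v(s),b)\le\int_0^\infty|a(s+u)/b-1|e^{-u}du\le C\sqrt{I(s)}.$$

If $a(s)>2e^{D+1}b$, then $a(s+u)\ge2b$ for $u\in[0,1]$. Hence $I(s)\ge1/8$, and the bound $d(v(s),b)\le C\sqrt{I(s)}$ holds because $d\le1$.

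We have shown that $d(v(s),b)\le C\sqrt R\,h(s)$ for all $s\ge t$. The triangle inequality gives (5.3). □

### 5.2 Proof of Theorem 4.1

Choose $\omega\in(0,1/2)$ so small that, with $\gamma=2+\omega$,

$$\gamma\Big(\frac{1+\omega}{1-\omega}\Big)^3\le2+\varepsilon. \tag{5.5}$$

In Steps 1 and 2 the sample size is fixed, and we write $b=v(\tau_n)$.

*Step 1: small values of $\widehat k$.* We prove that

$$E\big[d^2(\widehat\alpha,b)\,1\{\widehat k<\kappa_n\}\big]\le C/\kappa_n. \tag{5.6}$$

Let $c=1/(68^2C_0)$. We may assume $c\kappa_n\ge1$, since $d\le1$. Let $K$ be the largest dyadic number not exceeding $c\kappa_n$.

There are at most $C$ dyadic $k\in(K,\kappa_n)$. Each satisfies $d(\widehat\alpha_k,b)\le C(1+\eta(k))/\sqrt{\kappa_n}$ by (5.3). In view of Lemma 5.3, it remains to consider $\widehat k\le K$.

Take $k^\circ$ and $U$ from Lemma 5.2, and put

$$Z=\sum_{i:\,T_i>L}h(T_i),\qquad\Omega=\{T_{K+1}\ge\tau_n,\ Z\le\sqrt{c\kappa_n},\ U\le1/2\}.$$

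The number of $T_i$ above $\tau_n$ is binomial with mean $\kappa_n$. By Chebyshev's inequality, $P(T_{K+1}<\tau_n)\le C/\kappa_n$. The number $N_0$ of $T_i$ above $L$ is binomial with mean $1$. Given $N_0$, the sum $Z$ has $N_0$ independent terms with tail $x^{-2}$, $x\ge1$. So $P(Z>x)\le EN_0^3/x^2\le5/x^2$. Together with Lemma 5.2, this gives $P(\Omega^c)\le C/\kappa_n$.

We now work on $\Omega$. For $\tau_n\le s\le T_1$ we have $h(s)\le\sqrt{c\kappa_n}$, so $d(v(s),b)\le1/2$ by (5.3). Hence $\varphi=v/b-1$ satisfies $|\varphi|\le2\sqrt{C_0/\kappa_n}\,h$ on this interval. By (2.1), for $\tau_n\le s\le s'\le T_1$,

$$\Big|\frac{A(s')-A(s)}b-(s'-s)\Big|=\Big|\int_s^{s'}\varphi-\varphi(s')+\varphi(s)\Big|\le2\sqrt{\frac{C_0}{\kappa_n}}\,\big(s'-s+4h(s')\big).$$

Using (5.1), we get for $j\le K$

$$\Big|\frac{\widehat\alpha_j}b-\bar\xi_j\Big|\le2\sqrt{\frac{C_0}{\kappa_n}}\Big(\bar\xi_j+4+\frac{4Z}j\Big)\le\frac{\bar\xi_j+8}{34\sqrt j}. \tag{5.7}$$

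Let $j\le k^\circ$ and $m=\max(\bar\xi_j,\bar\xi_{k^\circ})$. Since $U\le1/2$, we have $m\ge1/2$. So the errors (5.7) at $j$ and at $k^\circ$ are both at most $m/(2\sqrt j)$. From $d=1-\min/\max$ one sees that changing both arguments by at most $u$ times their maximum increases $d$ by at most $2u$. Therefore

$$d(\widehat\alpha_j,\widehat\alpha_{k^\circ})\le d(\bar\xi_j,\bar\xi_{k^\circ})+1/\sqrt j.$$

By (5.2), $k^\circ$ is accepted, so $\widehat k\ge k^\circ$. If also $\widehat k\le K$, then (5.7) gives $d(\widehat\alpha,b)\le U+1/\sqrt{k^\circ}$. Lemma 5.2 now yields (5.6).

*Step 2: large values of $\widehat k$.* For a dyadic $k\in[\kappa_n,n/2]$ put $t=\log(n/k)$ and $W=\tau_n-t$. Call $k$ *plausible* if

$$ne^{-s}d^2(v(s),v(t))\le\gamma W,\qquad t\le s\le\tau_n. \tag{5.8}$$

This property is not random. Let $H_n$ be the maximum of $\kappa_nd^2(v(t),b)$ over the plausible $k$, with $H_n=0$ if there are none.

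If $\widehat k$ is plausible, then

$$\sqrt{\kappa_n}\,d(\widehat\alpha,b)\le\sqrt{H_n}+\sum_k\sqrt{\kappa_n/k}\;\eta(k).$$

The sum runs over dyadic $k\in[\kappa_n,n/2]$, and its $L^2$ norm is at most $C$.

Suppose that $k$ is not plausible. Fix a level $s$ violating (5.8) and put $\kappa=ne^{-s}\in[\kappa_n,k]$. If $\widehat k=k$, then (3.1) with $j=\lceil\kappa\rceil$ implies

$$\sqrt{\gamma W}<\sqrt{2W}+7+\eta(\kappa)+\eta(k).$$

As $\gamma>2$, Lemma 5.3 gives $P(\widehat k=k)\le C(1+W)^{-3}$. On the same event, (3.1) with $j=\lceil\kappa_n\rceil$ gives

$$\sqrt{\kappa_n}\,d(\widehat\alpha,b)\le\sqrt{2W}+7+\eta(\kappa_n).$$

The values of $W$ are spaced by $\log2$, so $\sum(\sqrt{2W}+7)^2(1+W)^{-3}\le C$. Thus the implausible $k$ also contribute at most $C$ to the $L^2$ norm.

Combining these bounds with (5.6) and Lemma 5.4, we find a constant $C_1=C_1(D,\varepsilon)$ such that

$$r_n\le\big(\sqrt{H_n}+C_1\big)^2. \tag{5.9}$$

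*Step 3: the covering argument.* Choose $H\ge1$ so large that $(\sqrt x+C_1)^2\le(1+\omega)x$ for $x\ge H$, and

$$e^{-W/2}\le\omega,\qquad\sqrt{\gamma W}\,e^{-\omega W/2}\le\omega\qquad\text{for }W\ge H/\gamma. \tag{5.10}$$

Let $\mathcal N=\{n\le N:H_n>H\}$. For the other $n\le N$, (5.9) gives $r_n\le C$. For $n\in\mathcal N$, let $t_n$ be a level at which $H_n$ is attained, and put $W_n=\tau_n-t_n$. Taking $s=\tau_n$ in (5.8) shows that $W_n\ge H/\gamma$.

For $n,n'\in\mathcal N$, say that $n'$ *covers* $n$ if

$$n\le n'\qquad\text{and}\qquad t_{n'}\le\tau_n-\omega W_n.$$

Every $n$ covers itself. We claim that if $n'$ covers $n$, then

$$\sqrt{H_n}\le\frac{1+\omega}{1-\omega}\,Q,\qquad\text{where }Q^2=\gamma W_{n'}\frac n{n'}. \tag{5.11}$$

By (5.4), $t_{n'}\le\tau_n\le\tau_{n'}$. So (5.8) for the sample size $n'$ gives

$$\sqrt{\kappa_n}\,d(v(s),v(t_{n'}))\le Qe^{(s-\tau_n)/2},\qquad t_{n'}\le s\le\tau_n. \tag{5.12}$$

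Taking $s=\tau_n$, we obtain

$$\sqrt{H_n}\le Q+\sqrt{\kappa_n}\,d(v(t_n),v(t_{n'})).$$

If $t_n\ge t_{n'}$, the last term is at most $Qe^{-W_n/2}\le\omega Q$, by (5.12) and (5.10). If $t_n<t_{n'}$, apply (5.8) for the sample size $n$ at $s=t_{n'}$. The last term is then at most $\sqrt{\gamma W_n}\,e^{-\omega W_n/2}\le\omega\le\omega\sqrt{H_n}$. In both cases (5.11) follows.

If $\mathcal N$ is empty, there is nothing left to prove. Otherwise let $n_1=\max\mathcal N$, and let $n_{i+1}$ be the largest element of $\mathcal N$ not covered by any of $n_1,\dots,n_i$. Stop when all elements are covered. Since $n_{i+1}<n_i$ and $n_i$ does not cover $n_{i+1}$,

$$t_{n_i}-t_{n_{i+1}}>(1-\omega)W_{n_{i+1}}.$$

Summing these inequalities and adding $W_{n_1}=\tau_{n_1}-t_{n_1}$, we get from (5.4) and Lemma 5.4

$$(1-\omega)\sum_iW_{n_i}\le\tau_N\le\log(NR_N^*).$$

By (5.5), (5.9) and (5.11), the theorem holds with $w_i=(1+\omega)^3(1-\omega)^{-2}\gamma W_{n_i}$. □

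### 5.3 Proof of Corollary 4.2

Apply Theorem 4.1 with $\varepsilon/2$. Part A is immediate. For part B, the $i$-th tooth contributes at most $w_i$ to $\sum r_n/n$, and $\log(NR_N^*)\le2\log N$.

For part C, let $\lambda$ exceed the constant of the theorem. If $r_n>\lambda$, then $\lambda n_i/w_i<n\le n_i$ for some $i$. For this $i$ we have $w_i>\lambda$, and also $n_i>\lambda$ because $r_n\le n/2$. The $\mu$-measure of this range of $n$ is at most

$$\frac{w_i}{\lambda n_i}+\log\frac{w_i}\lambda\le\Big(\frac1\lambda+\frac1e\Big)\frac{w_i}\lambda.$$

Summing over $i$ proves the assertion for all sufficiently large $\lambda$. □

### 5.4 Proof of Theorem 4.4

A bounded, continuous, nondecreasing function $a\ge1$ defines a d.f. through $\log X=\int_0^\xi a$, with $\xi$ standard exponential. We construct $a$ on successive intervals.

Fix $\omega\in(0,1/10)$ and put

$$\sigma=\rho+\omega,\quad g=\lceil2/\sigma\rceil,\quad M=\lceil g/\omega\rceil,\quad W=\frac{e\lambda}{2(1-6\omega)},\quad z=2(1-4\omega)W.$$

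The constants $c,C>0$ now depend only on $\rho$ and $\omega$. The terms $o(1)$ refer to $\lambda\to\infty$ with $\rho,\omega$ fixed, and are uniform in everything else.

If $a$ has been defined on $[0,t]$, a *continuation* is a continuous nondecreasing extension to $[0,\infty)$ such that

$$\log\big(a(\infty)/a(t)\big)\le e^{-\sigma t}.$$

*One step of the construction.* Suppose that $a$ has been defined on $[0,t]$, where $t\ge W$, and put $b=a(t)$. Let $P_0$ be the law of the sample when $a$ is extended by the constant $b$.

Let $P$ correspond to another extension. Write it as $a=b(1+\psi)$ on $[t,\infty)$, with $\psi=0$ on $[0,t]$. The log-likelihood ratio of one observation is distributed under $P$ as

$$\int_0^\xi\psi-\log(1+\psi(\xi)).$$

Its mean is $\int(\psi(s)-\log(1+\psi(s)))e^{-s}ds$. If $0\le\psi\le\bar\psi\,1_{[u,\infty)}$, its absolute value is at most $\bar\psi(1+\xi-u)1\{\xi\ge u\}$. In that case $\Lambda=\log(dP/dP_0)$ satisfies, under $P$,

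$$E\Lambda\le\tfrac12ne^{-u}\bar\psi^2,\qquad\operatorname{Var}\Lambda\le5ne^{-u}\bar\psi^2. \tag{5.13}$$

For $m=2,\dots,M+1$ define

$$\Delta_m=e^{-\sigma t-m/2},\qquad J_m=\{n:\ z/e<ne^{-t-W}\Delta_m^2\le z\}.$$

The sets $J_m$ are disjoint, and $\mu(J_m)=1+o(1)$. Their union consists of the $n$ such that

$$1<\log n-(1+2\sigma)t-W-\log z\le M+1. \tag{5.14}$$

For $n\in J_m$ write $\Delta=\Delta_m$ and $k=ne^{-t-W}$. Then $\Delta=o(1)$ and $1/k=o(1)$. Let

$$E_n=\{d(\widetilde\alpha_n,b)>\omega\Delta\}.$$

Call $n$ *unstable* if $P_0(E_n)\ge e^{-(1-\omega)W}$, and *stable* otherwise.

*Case 1: for some $m$, the unstable elements of $J_m$ have $\mu$-measure at most $\omega$.* Put $t'=t+W$. Set $a=b$ on $[t,t'-\omega]$, and let $a$ increase linearly to the value $be^{\Delta_m}$ at $t'$. Consider any continuation beyond $t'$ and any stable $n\in J_m$.

The remaining increase of $\log a$ is at most $\zeta=e^{-\sigma t'}\le C\Delta e^{-\sigma W}$. Thus $\zeta=o(\Delta)$ and $k\zeta^2=o(1)$. The values $v(s)$, $s\ge t'$, lie in $[be^\Delta,be^{\Delta+\zeta}]$. So does $\theta_n$ on the event $\{T_1\ge t'\}$, whose complement has probability at most $e^{-k}$. Hence

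$$R_n^*\le1/\lfloor k\rfloor+\zeta^2+e^{-k}=(1+o(1))/k.$$

Apply (5.13) with $u=t'-\omega$ and $\bar\psi=e^{\Delta+\zeta}-1$. Since $e^\omega(1-4\omega)\le1-3\omega$, it gives $E\Lambda\le(1-3\omega+o(1))W$ and $\operatorname{Var}\Lambda\le CW$. By stability and Chebyshev's inequality,

$$P(E_n)\le e^{(1-2\omega)W}P_0(E_n)+P\big(\Lambda>(1-2\omega)W\big)=o(1).$$

On $E_n^c\cap\{T_1\ge t'\}$ we have $d(\widetilde\alpha_n,\theta_n)\ge1-e^{-\Delta}-\omega\Delta$. Therefore, for large $\lambda$,

$$r_n\ge\big((1-\omega)^2-o(1)\big)\frac ze>\lambda,$$

because $(1-\omega)^2(1-4\omega)>1-6\omega$. These $n$ form a set of $\mu$-measure at least $1-2\omega$.

*Case 2: for every $m$, the unstable elements of $J_m$ have $\mu$-measure greater than $\omega$.* Put $t'=t+gW$ and set $a=b$ on $[t,t']$. Consider any continuation beyond $t'$ and any unstable $n$.

Now $\zeta=e^{-\sigma t'}\le C\Delta e^{-2W}$. The values $v(s)$, $s\ge t$, lie in $[b,be^\zeta]$. So does $\theta_n$, except on an event of probability at most $\exp(-ke^W)\le e^{-W}/k$. Taking $\lfloor ke^W\rfloor$ order statistics in the oracle gives

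$$R_n^*\le Ce^{-W}/k.$$

By (5.13) with $u=t'$, we have $E\Lambda\le CWe^{-4W}$. Pinsker's inequality yields

$$P(E_n)\ge e^{-(1-\omega)W}-C\sqrt W\,e^{-2W}.$$

On $E_n\cap\{T_1\ge t\}$ the error is at least $\omega\Delta-\zeta$. Thus, for large $\lambda$, we have $R_n\ge c\Delta^2e^{-(1-\omega)W}$ and $r_n\ge cWe^{\omega W}>\lambda$. These $n$ form a set of $\mu$-measure at least $M\omega\ge g$.

In both cases we have extended $a$ to $[0,t']$ so that, for *every* continuation, the $n$ in the range (5.14) with $r_n>\lambda$ have $\mu$-measure at least

$$(1-2\omega)\,\frac{t'-t}W. \tag{5.15}$$

*Proof of part A.* Equip $\mathcal H(\rho)$ with the uniform distance between the functions $a$. This is a complete metric space. Consider its eventually constant elements $a^0$ which, for some $\chi>0$, satisfy

$$a^0(\infty)\le2-\chi,\qquad a^0(\infty)-a^0(s)\le(1-\chi)e^{-\rho s},\quad s\ge0.$$

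They are dense, since any $a\in\mathcal H(\rho)$ is approximated by $1+(1-\chi)(a(\min(s,u))-1)$ with $u$ large and $\chi$ small.

Start from such an $a^0$ at a level $t_0\ge W$ beyond which it is constant, and repeat the step indefinitely. This gives levels $t_0<t_1<\dots$ with gaps in $\{W,gW\}$, and a function $a$ on $[0,\infty)$. For large $\lambda$,

$$\log\frac{a(\infty)}{a(t_i)}\le\sum_{l\ge0}e^{-1-\sigma(t_i+lW)}\le e^{-\sigma t_i}.$$

So $a$ is a continuation at every step. Moreover $\|a-a^0\|_\infty\le4e^{-\sigma t_0}$, and $a(\infty)-a(s)\le Ce^{\sigma gW}e^{-\sigma s}$ for $s\ge t_0$. Since $\sigma>\rho$, for large $t_0$ the function $a$ belongs to $\mathcal H(\rho)$ and is as close to $a^0$ as we wish.

Once $W\ge M$, the ranges (5.14) of different steps are disjoint. By (5.15), the first $i$ steps provide $\mu$-measure at least $(1-2\omega)(t_i-t_0)/W$. They involve only $n$ with $\log n\le(1+2\sigma)t_i+W+\log z+M+1$. As the gaps $t_{i+1}-t_i$ are bounded,

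$$\underline\delta(\lambda)\ge\frac{1-2\omega}{(1+2\sigma)W}=\frac{2(1-2\omega)(1-6\omega)}{e(1+2\rho+2\omega)\lambda}.$$

Taking $\omega$ small proves part A. It also shows that the d.f.'s satisfying part A are dense in $\mathcal H(\rho)$.

*Proof of part B.* For fixed $n$, the ratio $r_n$ is continuous on $\mathcal H(\rho)$. Indeed, uniform convergence of $a$ implies pointwise convergence of the densities and of the targets. So $R_n$ is continuous by Scheffé's lemma and the boundedness of $d$. The functions $v$ converge uniformly as well, so $R_n^*\ge2/n$ is continuous.

By part A, for $\varepsilon\in\{1/2,1/3,\dots\}$ and integers $\lambda\ge\lambda_0(\varepsilon,\rho)$ and $N_0\ge2$, the set

$$\Big\{F:\ \mu\{n\le N:r_n>\lambda\}>\frac{(2-2\varepsilon)\log N}{e(1+2\rho)\lambda}\ \text{ for some }N\ge N_0\Big\}$$

is therefore open and dense.

Next, the range (5.14) has the form $(e^{-M}y,y]$. By (5.15), it contains at least $e^{-M}y/2$ integers with $r_n>\lambda$. For $N=\lfloor y\rfloor$ this gives $N^{-1}\sum_{n\le N}r_n\ge\lambda e^{-M}/2$, where $M$ does not depend on $\lambda$. Hence, for every integer $i$, the open set

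$$\Big\{F:\ \sup_NN^{-1}\sum_{n=2}^Nr_n>i\Big\}$$

is also dense.

By Baire's theorem, these countably many sets have a common element. It has both required properties, since $\overline\delta(\lambda)$ is nonincreasing in $\lambda$. □

### 5.5 Proof of Corollary 4.5

The upper bounds in part A follow from Corollary 4.2 C. On $\mathcal F(D)$ we use $R_N^*\le2$. On $\mathcal H(\rho)$ we use (4.1), which gives

$$\log(NR_N^*)\le\frac{\log N}{1+2\rho}+C.$$

The lower bounds follow from Theorem 4.4 A and the inclusion $\mathcal H(0)\subset\mathcal F(D)$.

For part B, take the d.f. from Theorem 4.4 B. The upper limit in question is at least $\Psi(\lambda)\overline\delta(\lambda)$ for every $\lambda$, and this product is unbounded. □
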